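# NONLINEAR BANDITS WITH LARGE ACTIONS: ANALYTIC LINKS AND POLYNOMIAL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed action size $K$, every smooth nonpolynomial link forces regret of order $\min\{T,\sqrt{N^KT}\}$ in adversarial combinatorial bandits, even under semi-bandit feedback. We ask which links become learnable when the learner selects a fixed fraction of the $N$ arms. For a continuous link $f$ of the selected average, we determine exactly when regret $\operatorname{poly}(N)\,T^{1-c}$ is possible under two feedback models. With semi-bandit feedback, $f$ must extend to a bounded holomorphic function on a rhombus with diagonal $(0,1)$. With only the exact sum observed, $f$ must be analytic on the closed interval $[0,1]$. Both conditions are also sufficient, and neither depends on the fraction selected. The second result rests on an estimator that certifies its own bias. It lowers the cost of polynomial degree $d$ from $N^{O(d)}$ to $N^{O(1)}(N/K)^{O(d)}$ without observing any individual outcome. Under Bernoulli feedback the learnable class is strictly smaller: it contains $e^{-x}$ but not the logistic link.

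## 1 INTRODUCTION

A hidden interaction is costly only if it is both hard to find and worth finding. When the action size grows with the number of arms, the search cost can grow exponentially while the value decays exponentially. Rates for fixed $K$ do not say which effect wins.

Consider the rewards $f(\frac1K\sum_{i\in S}v_i)$ with $f(x)=\sqrt x$, $f(x)=1/(1+e^{1-2x})$ and $f(x)=e^{-x}$. For fixed $K$, all three have the same regret rate, whether the learner sees the selected outcomes, their sum, or a Bernoulli reward. Now let the learner select half of the arms, or one percent of them. For which links can it reach average regret $\epsilon$ in $\operatorname{poly}(N,1/\epsilon)$ rounds? We call such links *tractable*.

The question comes from two papers. Han et al. (2021) proved that polynomial degree determines the fixed-$K$ rate under Bernoulli feedback. Anonymous (2027) extended that hardness to semi-bandit feedback and made the value of a hidden interaction explicit. At the top order, their certificate is

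$$\Gamma_K(f)=2^{-K}\sup_{x,t}|\Delta_t^Kf(x)|.$$

This is also the quantity in Beurling's (1970) criterion for analyticity. We show that its decay decides semi-bandit tractability, and we find the corresponding boundary for exact sums.

**Selected coordinates.** Three properties are equivalent: $f$ is tractable under semi-bandit feedback; $\Gamma_K(f)$ decays exponentially; and $f$ is bounded and holomorphic on a rhombus with diagonal $(0,1)$. Singularities at the endpoints are therefore allowed. The algorithm observes a random part of every action at once and extrapolates to the whole action.

**Exact aggregates.** A link is tractable from exact sums if and only if it is analytic on $[0,1]$, endpoints included. Sufficiency follows from a bound valid for every link, every degree $d$ and all $N\ge2K$:

$$\mathfrak R_{\rm Agg}\le N^C(N/K)^{Cd}\,T^{1-c}+2TE_d(f).$$

Here $E_d$ is the error of best degree-$d$ approximation, and $C,c>0$ are universal.

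**Bernoulli rewards.** Tractability further requires that some derivative of positive even order keep one sign. Among links symmetric about the point $(\frac12,\frac12)$, only polynomials remain. The three examples thus separate: $\sqrt x$ needs coordinates, the logistic link needs the exact sum, and one bit per round suffices for $e^{-x}$.

**Contribution and positioning.** The main contributions are the two exact classifications and their upper bounds. Table 1 lists the closest results. Hiding by dependence goes back to Simchowitz et al. (2016). Cesa-Bianchi & Papini (2026) recently used it to obtain lower bounds exponential in the action size for a different objective. Other borrowed ideas are credited where they are used.

Table 1: Closest earlier results.

| Work | Result | This paper |
|---|---|---|
| Han et al. (2021) | For fixed $K$ and Bernoulli feedback, all smooth nonpolynomial links are maximally hard. | At a fixed ratio $N/K$, some of them are tractable. |
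| Anonymous (2027) | Fixed-$K$ semi-bandit laws. For analytic links, their exact-aggregate envelope gives learning horizon $N^{O(\log(1/\epsilon))}$. | Classification of all continuous links. For analytic links, horizon $N^{O(1)}(N/K)^{O(\log(1/\epsilon))}$. |
| Moitra & Saks (2013); Polyanskiy et al. (2017) | Probabilities of binary strings can be estimated from polynomially many partly erased samples. | Estimation under erasures for every bounded holomorphic function, on a sector, of a sum of nonnegative reals. |

## 2 PROBLEM SETUP AND BACKGROUND

### 2.1 Three feedback models

An oblivious adversary fixes $v_1,\dots,v_T\in[0,1]^N$. In round $t$ the learner chooses a $K$-subset $S_t\subseteq[N]$ and earns $F(v_t,S_t)$, where

$$F(v,S)=f(v(S)/K),\qquad v(S)=\sum_{i\in S}v_i .$$

The link $f:[0,1]\to[0,1]$ is continuous and known. The learner observes either $(v_{t,i})_{i\in S_t}$ (SB), the sum $v_t(S_t)$ (Agg), or a Bernoulli variable with mean $F(v_t,S_t)$ (Ber). The minimax expected regrets against the best fixed subset satisfy $\mathfrak R_{\rm SB}\le\mathfrak R_{\rm Agg}\le\mathfrak R_{\rm Ber}$. Throughout, $\rho=N/K\ge2$ and $M=\binom NK$.

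Fix a real $\rho_0\ge2$. A link is **tractable** under a feedback model if there are $C,c>0$ such that

$$\mathfrak R(f,N,K,T)\le CN^CT^{1-c}\quad\text{for all }K,T\ge1\text{ and }N=\lceil\rho_0K\rceil. \tag{1}$$

### 2.2 Finite differences and analytic functions

Let $\Delta^n_tf(x)=\sum_j(-1)^{n-j}\binom njf(x+jt)$. For a compact interval $I$, let $\omega_n(f;I)$ be the supremum of $|\Delta_t^nf(x)|$ over $x,x+nt\in I$. Let $E_d(f;I)$ be the uniform distance on $I$ from $f$ to the polynomials of degree at most $d$. We omit $I$ when it is $[0,1]$, so $\Gamma_K(f)=2^{-K}\omega_K(f)$. For $0<\phi<\pi/2$, define the sector and the rhombus

$$\mathrm{Sec}_\phi=\{z\ne0:|\arg z|<\phi\},\qquad \Diamond_\phi=\mathrm{Sec}_\phi\cap(1-\mathrm{Sec}_\phi).$$

A *$\zeta$-thinning* of a set keeps each element independently with probability $\zeta$. We use three classical theorems.

- **Whitney's theorem**, with the constant of Sendov (1987): $E_{d-1}(f;I)\le6\,\omega_d(f;I)$ for continuous $f$.
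- **Bernstein's theorem** (DeVore & Lorentz, 1993): $\limsup_d E_d(f;I)^{1/d}<1$ if and only if $f$ extends holomorphically to a neighborhood of $I$. We then call $f$ *analytic on $I$*. The limit superior is zero if and only if $f$ extends to an entire function.
- **The two-constants theorem** (Ransford, 1995): let $I$ be a compact segment in a bounded convex domain $\Omega$. Every bounded holomorphic $\Phi$ on $\Omega$ satisfies $|\Phi(z)|\le\|\Phi\|_I^{\vartheta(z)}\|\Phi\|_\Omega^{1-\vartheta(z)}$ in supremum norms. The harmonic measure $\vartheta$ is continuous and positive, and equals one on $I$.

### 2.3 Known regret bounds

Treating actions as unrelated arms gives $\mathfrak R_{\rm Ber}\le C\sqrt{MT}$ (Audibert & Bubeck, 2009). A polynomial link of degree $d$ has $\mathfrak R_{\rm Ber}=O(\sqrt{KN^dT\log N})$ (Han et al., 2021, Proposition 2). Theorem 1 and Lemma 20 of Anonymous (2027) give, respectively,

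$$\mathfrak R_{\rm SB}\ge\tfrac1{16}\Gamma_K(f)\min\{T,\sqrt{MT}\}, \tag{2}$$

$$\mathfrak R_{\rm Agg}\le C\sqrt{\tbinom NdT\log M}\quad\text{if }\deg f\le d\text{ and }1\le d<K. \tag{3}$$

## 3 HIDDEN INTERACTIONS FORCE ANALYTICITY

### 3.1 From the top-order certificate to a rhombus

Take $T=2^K\le M$ in (1) and (2). Semi-bandit tractability then implies

$$\Gamma_K(f)\le16CN^C2^{-cK}. \tag{4}$$

Any exponential saving over the trivial bound $\omega_K(f)\le2^K$ forces analyticity in the interior.

**Lemma 1** (after Beurling, 1970). *For every $r\in(0,2)$ there are $\eta,C>0$ with the following property. Suppose $g$ is continuous on $[-1,1]$, $|g|\le1$, and $\omega_n(g;[-1,1])\le r^n$ for all $n\ge1$. Then $g|_{(-\eta,\eta)}$ extends holomorphically to $|z|<\eta$, and the extension is bounded by $C$.*

The criterion is Beurling's. Appendix A includes a proof because we need the uniform constants.

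### 3.2 Hiding a moving interaction from the sum

To reach the endpoints, we redraw the support of the parity in every round and let hidden arm labels determine its sign. This resembles a planted parity constraint (Feldman et al., 2015). A sum does not reveal the support, so it averages over signs that mostly cancel.

**Proposition 2** (Moving parity). *Let $1\le d\le K$, $a,h\ge0$, $a+h\le1$ and $T\le\frac12\binom Kd^{1/2}$. Then*

$$\mathfrak R_{\rm Agg}\ge\tfrac T2\,(2e\rho)^{-d}\,|\Delta^d_{h/K}f(a)|.$$

Increasing $K/d$ lengthens the horizon without changing the factor $(2e\rho)^{-d}$. This gives part (b) below.

**Theorem 3** (Necessary conditions).

*(a) SB-tractability implies $\limsup_K\Gamma_K(f)^{1/K}<1$. That condition implies that $f|_{(0,1)}$ has a bounded holomorphic extension to some $\Diamond_\phi$.*

*(b) Agg-tractability implies that $f$ is analytic on $[0,1]$.*

*(c) Ber-tractability implies, in addition, that $f^{(2j)}$ does not change sign on $(0,1)$ for some $j\ge1$.*

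Appendix A gives the proofs.

## 4 COORDINATES RESOLVE ENDPOINT SINGULARITIES

### 4.1 Observable majorants

A *probe* plays one random action and uses the feedback to output a number $\widehat G(A)$ for every action $A$. We say that the reward has *$(B,\epsilon)$-majorants* if, for every distribution $\pi$ on actions, there is a probe with $|\widehat G|\le B$ whose mean $G(v,A)$ satisfies, for every $v$,

$$G(v,A)\ge F(v,A)\ \text{ for all }A,\qquad \mathbb E_{A\sim\pi}[G(v,A)-F(v,A)]\le\epsilon .$$

The bias may be large on actions that $\pi$ rarely plays, provided it is optimistic. The use of optimistic estimates follows Auer et al. (2002).

**Lemma 4.** *If the reward has $(B,\epsilon)$-majorants, then $\mathfrak R\le2\epsilon T+(B/\epsilon)\sqrt{2T\log M}$.*

### 4.2 Thinning and extrapolation

For a function $g$ and numbers $x_1,\dots,x_n\ge0$, define

$$\Phi_{g,x}(\zeta)=\sum_{R\subseteq[n]}\zeta^{|R|}(1-\zeta)^{n-|R|}g(x(R)).$$

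This is the Möbius expansion of Anonymous (2027) with its order-$s$ terms multiplied by $\zeta^s$. For small $\zeta$, one semi-bandit observation estimates it for all actions simultaneously. The reward is its value at $\zeta=1$. Extrapolation is stable because of a bound that does not depend on the number or the sizes of the summands.

**Lemma 5** (Complex thinning). *Let $0<\theta<\pi/2$ and $0<q\le1/2$. There are a bounded convex domain $\Omega\supset[q/2,1]$ and a constant $C$, depending only on $\theta$ and $q$, with the following property. If $g$ is holomorphic on $\mathrm{Sec}_\theta$ and $|g|\le1$ on $\mathrm{Sec}_\theta\cup\{0\}$, then $\|\Phi_{g,x}\|_\Omega\le C$ for all $n$ and all $x\in[0,\infty)^n$.*

As in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017), complex interpolation and duality turn such a bound into an estimator.

**Theorem 6** (Semi-bandit upper bound). *Suppose $f|_{(0,1)}$ extends holomorphically to $\Diamond_\phi$ with $|f|\le H$, and $\rho\le\rho_1$. There are $C,c>0$, depending only on $(\phi,H,\rho_1)$, such that*

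$$\mathfrak R_{\rm SB}\le CN^cT^{1-c}.$$

The uniformity allows $f$ to depend on $K$. For example, the multinomial-logit reward $v(S)/(1+v(S))$ corresponds to $f(x)=Kx/(1+Kx)$, which is bounded by one on the right half-plane. It therefore has polynomial regret at every bounded ratio $N/K$ when the selected attraction values are observed. Appendix B gives the proofs.

## 5 EXACT SUMS CAN CERTIFY THEIR OWN BIAS

**Theorem 7** (Exact-aggregate envelope). *There are universal $C,c>0$ such that, for every link $f$, every $d\ge1$ and all $N\ge2K$,*

$$\mathfrak R_{\rm Agg}\le N^C\rho^{Cd}\,T^{1-c}+2TE_d(f).$$

The proof reduces polynomials to exponentials, which are products over the selected arms. A kernel estimator approximates such a product well on average over $\pi$. Biased estimators of this kind are standard in adversarial kernel bandits (Chatterji et al., 2019; Zhang et al., 2026). The difficulty is that the bias at the best action can be large.

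We bound that bias using the product structure. We estimate every prefix of the product and test whether consecutive estimates differ by the correct factor. The squared defects control the error at *every* action, and their average under $\pi$ is small. This use of squares is in the spirit of the sandwiching argument of Razborov (2009). The squares involve products that no single action reveals. Thinning, together with a rounding used only in the analysis, makes them observable.

Write $x^J=\prod_{k\in J}x_k$. For a polynomial in $x$ whose coefficients $c_\alpha(J)$ depend on a set $J$, define its *cost* to be $\sum_\alpha\max_J|c_\alpha(J)|$.

**Lemma 8** (Self-certifying products). *Let $\lambda>0$, $0<\delta\le1$ and $0\le\zeta\le1/2$, and let $\nu$ be a distribution on subsets of $[K]$. There are polynomials $U(x,J)$ and $V(x,J)$, multilinear in $x$ and of cost at most $5(Ke^{4\lambda})^6\delta^{-5}$, such that for all $x\in[e^{-\lambda/K},e^{\lambda/K}]^K$,*

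$$\Big|\prod_{k\in J}(1-\zeta+\zeta x_k)-U(x,J)\Big|\le V(x,J)\ \text{ for all }J,\qquad\mathbb E_{J\sim\nu}V(x,J)\le\delta .$$

Appendix C proves the lemma and handles the constraint $|S|=K$.

## 6 THE CLASSIFICATION

**Theorem 9.** *Fix $\rho_0\ge2$ and a continuous $f:[0,1]\to[0,1]$.*

*(a) The following are equivalent: $f$ is SB-tractable; $\limsup_K\Gamma_K(f)^{1/K}<1$; $f|_{(0,1)}$ has a bounded holomorphic extension to some $\Diamond_\phi$.*

*(b) $f$ is Agg-tractable if and only if it is analytic on $[0,1]$. In that case $\mathfrak R_{\rm Agg}\le C_fN^CT^{1-c_f/\log\rho}$ for all $N\ge2K$.*

*(c) If $f(x)+f(1-x)=1$, then $f$ is Ber-tractable if and only if it is a polynomial. The symmetry cannot be dropped, since $e^{-x}$ is Ber-tractable.*

*Proof.* Part (a) combines Theorems 3 and 6.

In (b), necessity is Theorem 3. For sufficiency, Bernstein's theorem gives $E_d(f)\le C_fe^{-\gamma d}$ for some $\gamma>0$. Take $d=1+\lfloor c\log T/(2C\log\rho)\rfloor$ in Theorem 7.

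In (c), the symmetry gives $f^{(2j)}(1-x)=-f^{(2j)}(x)$ for $j\ge1$. The derivative supplied by Theorem 3(c) must therefore vanish identically. Polynomials are tractable by Section 2.3, and Appendix C.4 treats $e^{-x}$. ∎

For example, $x^\alpha$ with noninteger $\alpha>0$ is tractable only under semi-bandit feedback, and so is the binary entropy. The links $\min\{2x,1\}$ and $x\sin^2(1/x)$ are not tractable under any of the three models, although the second is analytic on $(0,1)$.

**How does the exponent depend on the ratio?** The order $1/\log\rho$ in (b) is optimal for every analytic link that is not entire, even under semi-bandit feedback. For such a link, the theorems of Whitney and Bernstein give $\Gamma_K(f)\ge e^{-\gamma_fK}$ for infinitely many $K$. Taking $T=M\ge\rho_0^K$ in (2) shows that (1) requires $c\le\gamma_f/\log\rho_0$.

## 7 SCOPE AND LIMITATIONS

The classification concerns a fixed function of the selected average and $N\ge2K$. Theorems 6 and 7 also apply to links that vary with $K$. We do not determine the best exponents, and at very long horizons the known $\sqrt T$ bounds are smaller than ours. The policies maintain weights on all actions and are not computationally efficient. For Bernoulli feedback, the classification is complete only for symmetric links.

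## A PROOFS OF THE NECESSARY CONDITIONS

### A.1 Proof of Lemma 1

Extend $g$ by zero. For $\xi\ge1$, let $k_\xi(y)=e^{-\xi y^2}\sin(\xi y)/(\pi y)$. Its Fourier transform at $s$ is $\Pr(|s+\sqrt{2\xi}Z|\le\xi)$ for a standard Gaussian $Z$. Hence $g*k_\xi\to g$ in $L^2$ as $\xi\to\infty$. Put

$$\psi_\xi(y)=\partial_\xi k_\xi(y)=\pi^{-1}\operatorname{Re}\big[e^{i\xi y}G(y)\big],\qquad G(y)=(1+iy)e^{-\xi y^2}.$$

We first show that $g*\psi_\xi$ is exponentially small on $[-\frac12,\frac12]$.

Let $t=\pi/\xi$, and define $Lu(y)=\frac14(2u(y)-u(y+t)-u(y-t))$ and $L'=1-L$. Both operators are contractions on $L^1$ and $L^\infty$, and $L'(e^{i\xi y}G)=e^{i\xi y}LG$. For $1\le m\le\xi$, Cauchy's estimate on circles of radius $\sqrt{m/\xi}$ gives

$$\|G^{(2m)}\|_1\le C(2m)!\,(\xi/m)^me^m\le C(4em\xi)^m.$$

Therefore

$$\|L'^m\psi_\xi\|_1\le(t/2)^{2m}\|G^{(2m)}\|_1\le C(e\pi^2m/\xi)^m .$$

Tossing a coin until it shows $n$ heads or $m$ tails proves the polynomial identity

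$$1=Q_1L^n+Q_2L'^m,\qquad Q_1=\sum_{j<m}\tbinom{n-1+j}jL'^j,\qquad Q_2=\sum_{j<n}\tbinom{m-1+j}jL^j .$$

Take $m=\lfloor b\xi\rfloor$ and $n=am$, where $a$ is a positive integer, $\pi b(a+1)\le1/4$ and $\xi\ge1/b$. Both $Q_i$ have norm at most $\binom{n+m}m\le D^m$, where $D=e(a+1)$.

For $|y|\le3/4$, the value $Q_1L^ng(y)$ involves only points of $[-1,1]$, so its modulus is at most $D^m(r/2)^{2n}$. Elsewhere it is at most $D^m$. Also $\|\psi_\xi\|_1\le C$ and $\int_{|y|>1/4}|\psi_\xi|\le Ce^{-\xi/32}$. Writing $g*\psi_\xi=(Q_1L^ng)*\psi_\xi+g*(Q_2L'^m\psi_\xi)$, we obtain

$$|g*\psi_\xi(x)|\le CD^m\big[(r/2)^{2am}+e^{-\xi/32}+(e\pi^2b)^m\big]\qquad(|x|\le1/2).$$

Choose $a$ with $D(r/2)^{2a}<1$, and then choose $b$ small. The bound becomes $Ce^{-c\xi}$, and after enlarging $C$ it holds for all $\xi\ge1$.

The function $g*\psi_\xi$ is entire and is bounded by $Ce^{2\xi}$ on the unit disc. By the two-constants theorem, it is at most $Ce^{-c\xi/2}$ on a disc $|z|<\eta$, with $\eta$ depending only on $r$. Thus $g*k_1+\int_1^\infty g*\psi_\xi\,d\xi$ is the required extension. ∎

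### A.2 A coupling bound

**Lemma 10.** *Let $\sigma$ be a hidden random variable indexing outcome distributions $P_\sigma$, let $u(\sigma,S)\in[0,1]$, and let $\delta\ge0$. Suppose that:*

1. *the feedback law of each $S$ under $P_\sigma$ is within total variation $u(\sigma,S)$ of a reference law that does not depend on $\sigma$;*
2. *under $P_\sigma$, each $S$ has mean reward at most $\mu+\delta u(\sigma,S)$, and some action has mean reward $\mu+\delta$;*
3. *$\mathbb E\,u(\sigma,S)\le\kappa$ for each fixed $S$.*

*Then $\mathfrak R\ge\delta T/2$ for all $T\le1/(2\kappa)$.*

*Proof.* Draw $\sigma$, and then draw the outcomes i.i.d. from $P_\sigma$. Couple the learner's run, round by round, with a run that receives reference feedback. The reference run is independent of $\sigma$, so the runs first separate in any given round with probability at most $\kappa$. Hence the true actions satisfy $\mathbb E\,u(\sigma,S_t)\le t\kappa\le1/2$. Each round therefore costs at least $\delta/2$ in expectation. This average over oblivious sequences lower bounds the minimax regret. ∎

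In both applications, $\sigma$ is uniform on $\{\pm1\}^N$. Since $N\ge2K$, some action $S^\sigma$ has constant labels.

### A.3 Proof of Proposition 2

Under the reference distribution, draw a uniform $d$-subset $X\subseteq[N]$ and independent uniform signs $(\chi_i)_{i\in X}$. Set $v_i=a+h\mathbf 1\{i\in X,\chi_i=1\}$. All actions then have the same mean reward $\mu$. Let $P_\sigma$ give $(X,\chi)$ the density $1+s_\sigma\prod_{i\in X}\sigma_i\chi_i$, where $s_\sigma\in\{\pm1\}$.

Consider the resulting change in $\mathbb E\,\varphi(v(S)/K)$ for any function $\varphi$. A set $X\not\subseteq S$ contributes zero, because the sign $\chi_i$ of an unselected arm averages out. Summing over the signs for $X\subseteq S$ shows that the change is

$$s_\sigma\frac{e(\sigma,S)}{\binom Nd}\,2^{-d}\Delta^d_{h/K}\varphi(a),\qquad e(\sigma,S)=\sum_{X\subseteq S,\,|X|=d}\ \prod_{i\in X}\sigma_i .$$

Set $u=|e(\sigma,S)|/\binom Kd$. Taking $\varphi$ to be an indicator gives condition 1 of Lemma 10. Orthogonality gives $\mathbb E\,e(\sigma,S)^2=\binom Kd$, so condition 3 holds with $\kappa=\binom Kd^{-1/2}$. Since $u(\sigma,S^\sigma)=1$, a suitable choice of $s_\sigma$ gives condition 2 with

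$$\delta=\frac{\binom Kd}{\binom Nd}2^{-d}|\Delta^d_{h/K}f(a)|\ge(2e\rho)^{-d}|\Delta^d_{h/K}f(a)|.\qquad∎$$

### A.4 Proof of Theorem 3

**(a)** The first implication is (4). The condition on $\Gamma_K$ gives $\omega_n(f)\le C_0r^n$ for all $n$, with $C_0\ge1$ and $r<2$. For $x\in(0,1)$, put $\ell=\min\{x,1-x\}$ and apply Lemma 1 to $y\mapsto f(x+\ell y)/C_0$. This extends $f$ to the disc $|z-x|<\eta\ell$, with a bound independent of $x$. Two intersecting discs share a real interval, so their extensions agree. The union of the discs contains $\Diamond_{\arctan\eta}$.

**(b)** Fix an integer $m\ge16$. For each $d$, take $K=md$ and $T=\lfloor m^{d/2}/2\rfloor$. Since $\binom Kd\ge m^d$, Proposition 2 and (1) give

$$|\Delta^d_tf(a)|\le C'(md)^C\big(2e(\rho_0+1)m^{-c/2}\big)^d\qquad\text{for }0\le a\le\tfrac23,\quad 0\le t\le\tfrac1{3md}.$$

Choose $m$ so that the base of the last power is at most $1/4$. Then $\omega_d(f;I)=O(2^{-d})$ for every interval $I\subseteq[0,2/3]$ of length $1/(3m)$. By the theorems of Whitney and Bernstein, $f$ is analytic on each such $I$. The substitution $v\mapsto1-v$ shows that $f(1-x)$ is also tractable, which covers $[1/3,1]$.

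**(c)** By (b), $f$ is analytic on $[0,1]$. Suppose every $f^{(2j)}$ with $j\ge1$ takes both signs. Fix $d$ and consider the vectors

$$\big(f^{(2j)}(a)\,\xi^{2j}\big)_{j=1}^d,\qquad 0<a<1,\quad|\xi|\le\min\{a,1-a\}.$$

Their convex cone is $\mathbb R^d$. Otherwise some nonzero vector $(c_j)$ would have a nonnegative inner product with all of them. Letting $\xi\to0$ would then give $c_jf^{(2j)}\ge0$ on $(0,1)$ for the first $j$ with $c_j\ne0$.

There is therefore a finitely supported random pair $(a,\xi)$, with the sign of $\xi$ independent and uniform, such that

$$\varphi(y):=\mathbb E[f(a+\xi y)-f(a)]=c_0y^{2d}+O(y^{2d+2}),\qquad c_0>0.$$

After multiplying $\xi$ by a small constant, the even analytic function $\varphi$ is increasing on $[0,1]$. Let $\delta=\varphi(1)\in(0,1]$, which does not depend on $K$.

Under $P_\sigma$, draw $(a,\xi)$ and set $v_i=a+\xi\sigma_i$. Action $S$ has mean reward $\mu+\varphi(\sigma(S)/K)$, where $\mu=\mathbb Ef(a)$. Apply Lemma 10 with reference law $\mathrm{Bernoulli}(\mu)$ and $u=\varphi(\sigma(S)/K)/\delta$. Khintchine's inequality gives $\kappa=O(K^{-d})$. Regret is thus at least $\delta T/2$ at a horizon of order $K^d$. For $d>C/c$, this contradicts (1) as $K\to\infty$. ∎

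## B PROOFS FOR SEMI-BANDIT FEEDBACK

### B.1 Proof of Lemma 4

The claim is trivial for $\epsilon>1$. Otherwise, run exponential weights with distributions $\pi_t$ on the following gain vectors $g_t$. With probability $\epsilon$, run the probe for $\pi_t$ and set $g_t=\widehat G/\epsilon$. With the remaining probability, play from $\pi_t$ and set $g_t=0$.

Since $|g_t|\le B/\epsilon$, the standard bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) gives, pathwise and for every $A$,

$$\sum_tg_t(A)-\sum_t\langle\pi_t,g_t\rangle\le(B/\epsilon)\sqrt{2T\log M}.$$

Given the past, $g_t(A)$ has mean at least $F(v_t,A)$, and $\langle\pi_t,g_t\rangle$ has mean at most $\langle\pi_t,F(v_t,\cdot)\rangle+\epsilon$. Probing loses at most a further $\epsilon$ per round. ∎

### B.2 Proof of Lemma 5

**A contour formula.** By rotating the ray of integration, the Laplace transform $\widehat g$ extends to $|\arg w|<\pi/2+\theta$. It satisfies $|\widehat g(w)|\le C_\theta/|w|$ for $|\arg w|\le(\pi+\theta)/2$. For all $z,r>0$,

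$$g(z)=\frac1{2\pi i}\int_{\gamma_r}e^{wz}\widehat g(w)\,dw \tag{5}$$

(Arendt et al., 2011, Theorem 2.6.1 and its proof). Here $\gamma_r$ consists of the rays $\arg w=\pm(\pi+\theta)/2$, $|w|\ge r$, joined by the arc $|w|=r$ through the positive axis.

**The domain.** Let $s_0=\sin(\theta/2)$ and $\eta=qs_0/16$. Let $\Omega$ be the open $\eta$-neighborhood of $[q/2,1]$. Suppose $\arg y=\pm(\pi+\theta)/2$. For real $\zeta\in[q/2,1]$,

$$|1-\zeta+\zeta e^y|\le1-\zeta(1-e^{-s_0|y|})\le1-4\eta\min\{1,|y|\}.$$

Since $|1-e^y|\le2\min\{1,|y|\}$, every $\zeta\in\Omega$ satisfies

$$|1-\zeta+\zeta e^y|\le e^{-2\eta\min\{1,|y|\}},\qquad|1-\zeta|\le1-q/4,\qquad|\zeta|\le2. \tag{6}$$

**Conditioning on the largest summand.** Zero coordinates do not affect $\Phi_{g,x}$, so assume $x_1\ge\dots\ge x_n>0$. Group the nonempty sets $R$ by their smallest index $j$. By (5),

$$\Phi_{g,x}(\zeta)=(1-\zeta)^ng(0)+\sum_j\zeta(1-\zeta)^{j-1}\Phi_j(\zeta),$$

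$$\Phi_j(\zeta)=\frac1{2\pi i}\int_{\gamma_r}\widehat g(w)\Big[e^{wx_j}\prod_{i>j}(1-\zeta+\zeta e^{wx_i})\Big]dw.$$

For each $j$, take $r=1/s$ with $s=\sum_{i\ge j}x_i$. We bound the bracket on three parts of the contour.

- On the arc, it is at most $e\prod_{i>j}(1+4x_i/s)\le e^5$.
- On the rays with $1/s\le|w|\le1/x_j$, it is at most $e^{-2\eta|w|s}$, by (6).
- On the rays with $|w|\ge1/x_j$, it is at most $e^{-2\eta|w|x_j}$.

Against $|dw|/|w|$, the arc contributes at most $2\pi e^5$, and each piece of a ray contributes at most $\int_1^\infty e^{-2\eta t}dt/t$. So $|\Phi_j|\le C$ on $\Omega$. By (6), the sum over $j$ is dominated by a geometric series. ∎

### B.3 Proof of Theorem 6

**Separating the endpoints.** Cauchy's formula holds on $\partial\Diamond_{\phi/2}$, by boundedness and a limit of smaller rhombi. Let $f_0(z)$ be the contribution of the two sides meeting at $0$, and let $f_1(1-z)$ be that of the other two. Then $f(z)=f_0(z)+f_1(1-z)$ on $\Diamond_{\phi/2}$. Both $f_0$ and $f_1$ are holomorphic on $\mathrm{Sec}_{\phi/4}$ and real on the positive axis.

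They are also bounded there by $C_\phi H$. If $|z|\ge1/4$, then $z$ is bounded away from the sides defining $f_0$. If $|z|<1/4$, then $z$ is bounded away from the other two sides, and $f_0(z)=f(z)-f_1(1-z)$. The argument for $f_1$ is symmetric. Set $f_0(0)=f(0)-f_1(1)$ and $f_1(0)=f(1)-f_0(1)$, so that the decomposition holds on all of $[0,1]$.

For $R\subseteq[N]$, define

$$Y(v,R)=f_0\big(v(R)/K\big)+f_1\big((|R|-v(R))/K\big).$$

Let $\Phi_{v,A}(\zeta)$ be the mean of $Y(v,R\cap A)$ when $R$ is a $\zeta$-thinning of $[N]$. It is a real polynomial in $\zeta$, and $\Phi_{v,A}(1)=F(v,A)$. Lemma 5 with $\theta=\phi/4$ and $q=1/(2\rho_1)$ gives $\|\Phi_{v,A}\|_\Omega\le C$.

**Extrapolating.** Let $I=[q/2,q]$. By the two-constants theorem and the weighted AM–GM inequality, there is $p\ge0$ such that

$$|\Phi(1)|\le\epsilon^{-p}\|\Phi\|_I+\epsilon\|\Phi\|_\Omega$$

for all polynomials $\Phi$ and all $\epsilon\in(0,1]$. Apply the Hahn–Banach theorem to the pairs $(\Phi|_I,\Phi|_\Omega)$, normed by the right-hand side, and then the Riesz representation theorem. This yields a signed measure $\mu$ on $I$ with $\|\mu\|\le\epsilon^{-p}$ and

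$$\Big|\Phi(1)-\int\Phi\,d\mu\Big|\le\epsilon\|\Phi\|_\Omega\quad\text{for all real polynomials }\Phi.$$

**The probe.** Draw $\zeta$ from $|\mu|/\|\mu\|$, and draw a $\zeta$-thinning $R$ of $[N]$. If $|R|\le K$, play a superset of $R$ and output $\|\mu\|\frac{d\mu}{d|\mu|}(\zeta)\,Y(v,R\cap A)$. Otherwise, or if $\mu=0$, play any action and output zero. Since $\mathbb E|R|\le K/2$, the Chernoff bound gives $\Pr(|R|>K)\le e^{-K/6}$. The output is at most $C\epsilon^{-p}$ in modulus. Its bias is at most $C\epsilon+C\epsilon^{-p}e^{-K/6}$ in modulus, for every $v$ and $A$.

Suppose $N\le T\le4^N$, and set $\epsilon=(N/T)^c$. Choose $c$ so that $c(p+2)\le1/2$ and $c(p+1)\rho_1\log4\le1/6$. The second condition makes the bias at most $2C\epsilon$. Adding $2C\epsilon$ to the output gives a majorant for every $\pi$. Since $\log M\le N$, Lemma 4 bounds the regret by $O(\epsilon T+\epsilon^{-p-1}\sqrt{NT})=O(\epsilon T)$.

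For $T<N$ the theorem is trivial. For $T>4^N$, use $C\sqrt{MT}\le CT^{3/4}$. ∎

## C PROOFS FOR EXACT AGGREGATES

### C.1 Proof of Lemma 8

Put $h=\lambda/K$, $\Lambda=e^\lambda$ and $\tau=\delta/(K\Lambda^4)$. We first treat the unthinned product $y^J$ for $y\in[e^{-h},e^h]^K$.

**Estimating prefixes.** Let $\kappa=e^h-1$, so that $|y_k-1|\le\kappa$. For $1\le n\le K$, define

$$\phi_n(y)=\bigotimes_{k\le n}\Big(1,\frac{y_k-1}{\sqrt\kappa}\Big),\qquad\psi_n(J)=\bigotimes_{k\le n}\big(1,\sqrt\kappa\,\mathbf 1\{k\in J\}\big).$$

Then $y^{J\cap[n]}=\langle\phi_n(y),\psi_n(J)\rangle$, and both vectors have squared norm at most $(1+\kappa)^K=\Lambda$. Let $\Sigma_n=\mathbb E_\nu\psi_n\psi_n^\top$. Set $U_0=1$ and

$$U_n(y,J)=\mathbb E_{J'\sim\nu}\big[y^{J'\cap[n]}\,\psi_n(J')^\top(\Sigma_n+\tau^2)^{-1}\psi_n(J)\big].$$

This polynomial is multilinear in $y_1,\dots,y_n$ and has cost at most $\Lambda/\tau^2$. Its error is

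$$y^{J\cap[n]}-U_n=\tau^2\phi_n(y)^\top(\Sigma_n+\tau^2)^{-1}\psi_n(J).$$

Since $\tau^4s/(s+\tau^2)^2\le\tau^2/4$ for $s\ge0$,

$$\mathbb E_{J\sim\nu}\big(y^{J\cap[n]}-U_n\big)^2\le\Lambda\tau^2/4. \tag{7}$$

**Certifying the error.** Define the defects $Z_n=U_n-y_n^{\mathbf 1\{n\in J\}}U_{n-1}$. Telescoping gives

$$U_K-y^J=\sum_{n=1}^KZ_n\,y^{J\setminus[n]}.$$

Because $0<y^{J\setminus[n]}\le\Lambda$, every $J$ satisfies

$$|U_K-y^J|\le V_0(y,J):=\frac\Lambda2\sum_{n=1}^K\Big(\tau+\frac{Z_n^2}\tau\Big). \tag{8}$$

The true prefixes have zero defect. Hence (7) gives $\|Z_n\|_{L^2(\nu)}\le(1+\Lambda)\sqrt\Lambda\,\tau/2\le\Lambda^{3/2}\tau$, and

$$\mathbb E_\nu V_0\le K\Lambda^4\tau=\delta. \tag{9}$$

Cost is subadditive and submultiplicative. Each $Z_n$ is multilinear with cost at most $3\Lambda/\tau^2$. So $V_0$ has degree at most two in each variable and cost at most $5K\Lambda^3/\tau^5$.

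**Removing the squares.** Given $x$, let $X_k\in\{e^{-h},e^h\}$ be independent with means $x_k$. Let $Y_k=1-\zeta+\zeta X_k$, which lies in $[e^{-h},e^h]$. Define

$$U(x,J)=\mathbb E\,U_K(Y,J),\qquad V(x,J)=\mathbb E\,V_0(Y,J).$$

Since $\mathbb EY^J=\prod_{k\in J}(1-\zeta+\zeta x_k)$, averaging (8) and (9) gives both required inequalities.

With $b=2\cosh h-2$, we have $(X_k-1)^2=bX_k$. Therefore

$$\mathbb EY_k=1-\zeta+\zeta x_k,\qquad\mathbb EY_k^2=(1-2\zeta)+(2\zeta+b\zeta^2)x_k .$$

Both are affine in $x_k$. As $\zeta\le1/2$, their coefficients are nonnegative and sum to at most $1+b/4=\cosh^2(h/2)\le e^h$. So $U$ and $V$ are multilinear, and the averaging multiplies cost by at most $e^{hK}=\Lambda$. Their costs are at most $5K\Lambda^4/\tau^5=5(K\Lambda^4)^6\delta^{-5}$. ∎

### C.2 From fixed-size sets to cubes

Let $Q=(a_1,b_1,\dots,a_K,b_K)$ be a uniformly random list of $2K$ distinct arms. For $R\subseteq[K]$ and an action $A$, put

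$$S_Q(R)=\{a_k:k\in R\}\cup\{b_k:k\notin R\},\qquad J_Q(A)=\{k:a_k\in A,\ b_k\notin A\}.$$

Every $S_Q(R)$ is a feasible action. For a function $\varphi$, let $\mathcal T_{Q,\zeta}\varphi(v,A)$ be the mean of $\varphi(v(S_Q(R))/K)$ when $R$ is a $\zeta$-thinning of $J_Q(A)$.

**Lemma 11.** *Let $1\le d\le K/(4\rho)$, $\zeta_l=l/(2d)$ and $W=4\rho(24e^2\rho)^d$. There are weights with $\sum_{l=0}^d|w_l(Q,A)|\le W$ such that, for every $v$, every $A$ and every polynomial $P$ of degree at most $d$,*

$$P(v(A)/K)=\mathbb E_Q\sum_{l=0}^dw_l(Q,A)\,\mathcal T_{Q,\zeta_l}P(v,A). \tag{10}$$

*Proof.* We use the symmetrization of Minsky & Papert (1969). Let $p(j)$ be the average of $P(v(S)/K)$ over actions with $|S\cap A|=j$. As a function of $S$, the value $P(v(S)/K)$ is a combination of indicators $\mathbf 1\{X\subseteq S\}$ with $|X|\le d$. If $|X\cap A|=r$ and $|X\setminus A|=s$, the indicator has average

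$$\frac{\binom jr\binom{K-j}s}{\binom Kr\binom{N-K}s}.$$

So $p$ is a polynomial of degree at most $d$, and $p(K)=P(v(A)/K)$.

Condition on $j_0=|S_Q(\varnothing)\cap A|$ and $n=|J_Q(A)|$. The law of $S_Q(R)$ is invariant under permutations preserving $A$, and its overlap with $A$ is $j_0+\mathrm{Bin}(n,\zeta)$. Newton's formula gives

$$\mathbb E[\mathcal T_{Q,\zeta}P\mid j_0,n]=\sum_{s\le d}\tbinom ns\zeta^s\Delta_1^sp(j_0),\qquad p(K)=\sum_{s\le d}\tbinom{K-j_0}s\Delta_1^sp(j_0). \tag{11}$$

We have $\mathbb En=K\frac{K(N-K)}{N(N-1)}\ge K/(2\rho)$ and $n\le K$. So the event $\mathcal E=\{n\ge K/(4\rho)\}$ has probability at least $1/(4\rho)$. On $\mathcal E$ we have $n\ge d$ and $\binom{K-j_0}s/\binom ns\le(eK/n)^s\le(4e\rho)^d$ for $s\le d$.

Let $\sum_s\ell_{ls}\zeta^s=\prod_{m\ne l}\frac{2d\zeta-m}{l-m}$ be the Lagrange basis polynomials for the nodes $\zeta_0,\dots,\zeta_d$. Their coefficients satisfy

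$$\sum_{l,s}|\ell_{ls}|\le\sum_l\frac{(3d)^d}{l!(d-l)!}\le(6e)^d. \tag{12}$$

By (11) and (12), the following weights have the required properties:

$$w_l(Q,A)=\frac{\mathbf 1_{\mathcal E}}{\Pr(\mathcal E)}\sum_{s\le d}\ell_{ls}\frac{\binom{K-j_0}s}{\binom ns}.\qquad∎$$

### C.3 Proof of Theorem 7

**Reductions.** A learner that sees the sum can run a policy for the best degree-$d$ approximant of $f$, at an additional cost of $2TE_d(f)$. This is the surrogate reduction of Anonymous (2027). The approximant has range in $[-\frac12,\frac32]$. After an affine rescaling, we may therefore assume that the link is a polynomial $P:[0,1]\to[0,1]$ of degree at most $d$.

If $d\ge K$, use the bound $C\sqrt{MT}$ and $M\le(e\rho)^d$. If $K/(4\rho)<d<K$, use (3) and $\binom Nd\le(4e\rho^2)^d$. It remains to treat $d\le K/(4\rho)$. Fix $\epsilon\in(0,1/2]$ and a distribution $\pi$ on actions.

**Passing to exponentials.** By (12), $|P(z)|\le(18e)^d$ for complex $|z|\le3$. Hence $y\mapsto P(-4\log(1-y))$ is bounded by $(18e)^d$ on $|y|\le1/2$, and its $k$-th Taylor coefficient is at most $(18e)^d2^k$ in modulus. Truncate the series at degree $D$ and substitute $y=1-e^{-x/4}\in[0,1/4]$. This gives $\widetilde P(x)=\sum_{m=0}^Dc_me^{-mx/4}$ with

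$$\|P-\widetilde P\|_{[0,1]}\le(18e)^d2^{-D},\qquad\sum_m|c_m|\le L:=(18e)^d4^{D+1}.$$

Take the least $D$ for which this error is at most $\epsilon/(2W)$. Replacing $P$ by $\widetilde P$ on the right of (10) then changes it by at most $\epsilon/2$. The quantities $W$, $L$ and $e^D$ are all at most $(\rho^d/\epsilon)^{O(1)}$.

**The majorant.** For each $Q$ and $m$, define

$$\beta_{Q,m}=e^{-m\,v(S_Q(\varnothing))/(4K)}\in(0,1],\qquad(x_{Q,m})_k=e^{-m(v_{a_k}-v_{b_k})/(4K)}.$$

For every $R\subseteq[K]$,

$$\beta_{Q,m}\,x_{Q,m}^R=e^{-m\,v(S_Q(R))/(4K)}. \tag{13}$$

In particular, $\mathcal T_{Q,\zeta}$ maps $e^{-mx/4}$ to $\beta_{Q,m}\prod_{k\in J_Q(A)}\big(1-\zeta+\zeta(x_{Q,m})_k\big)$.

For each $Q$ and $l$, apply Lemma 8 with $\lambda=D/4$, $\zeta=\zeta_l$ and $\delta=\epsilon/(2(d+1)WL)$. Take $\nu$ to be the law of $J_Q(A)$ for $A\sim\pi$. Call the resulting polynomials $U_{Q,l}$ and $V_{Q,l}$, and set

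$$\overline U(v,A)=\mathbb E_Q\sum_{l,m}w_l(Q,A)\,c_m\,\beta_{Q,m}\,U_{Q,l}(x_{Q,m},J_Q(A)),$$

$$\overline V(v,A)=\frac\epsilon2+W\,\mathbb E_Q\sum_{l,m}|c_m|\,\beta_{Q,m}\,V_{Q,l}(x_{Q,m},J_Q(A)).$$

Lemmas 8 and 11 give $|F-\overline U|\le\overline V$ for all $v$ and $A$. They also give $\mathbb E_\pi\overline V\le\epsilon/2+(d+1)WL\delta=\epsilon$ for all $v$. Thus $G=\overline U+\overline V$ satisfies $G\ge F$ and $\mathbb E_\pi[G-F]\le2\epsilon$.

**The probe.** Expand the multilinear polynomials and use (13). This gives

$$G(v,A)=\sum_{S,m}\gamma_{S,m}(A)\,e^{-m\,v(S)/(4K)},$$

where the coefficients do not depend on $v$. The cost bound of Lemma 8 yields

$$B:=\sum_{S,m}\max_A|\gamma_{S,m}(A)|\le1+10(d+1)WL(Ke^D)^6\delta^{-5}\le(N\rho^d/\epsilon)^{C_1}$$

for a universal $C_1$.

Draw $(S,m)$ with probability $p_{S,m}=\max_A|\gamma_{S,m}(A)|/B$. Play $S$, observe $z=v(S)$, and output

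$$\widehat G(A)=\gamma_{S,m}(A)\,e^{-mz/(4K)}/p_{S,m}.$$

This output has mean $G(v,A)$ and modulus at most $B$. Lemma 4 gives

$$\mathfrak R_{\rm Agg}\le4\epsilon T+(N\rho^d/\epsilon)^{C_2}\sqrt T \tag{14}$$

for a universal $C_2$. Taking $\epsilon=\frac12T^{-1/(2C_2+2)}$ proves the theorem. ∎

### C.4 The exponential link under Bernoulli feedback

Let $f(x)=e^{-x}$ and $N=\lceil\rho_0K\rceil$. The degree-$d$ Taylor polynomial of $f$ has error at most $1/(d+1)!$ on $[0,1]$. For $d\le K/(4\rho)$, identity (10) therefore holds with $f$ on both sides, up to an error $(1+W)/(d+1)!$. This error is at most $2^{-d-1}$ once $d\ge d_0(\rho_0)$.

Repeat the construction of the majorant and the probe with $\epsilon=2^{-d}$ and $\widetilde P=f$. Thus $D=4$, $L=1$, and only $m=4$ occurs. Add the constant $\epsilon/2$ directly to the output. The feedback now enters only through the linear factor $e^{-z/K}=F(v,S)$. Replacing this factor by the Bernoulli observation preserves both the mean and the bound on the output. So (14) holds for $\mathfrak R_{\rm Ber}$.

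If $d>K/(4\rho)$, then $M\le2^N\le2^{4\rho^2d}$, and we use the bound $C\sqrt{MT}$. In both cases,

$$\mathfrak R_{\rm Ber}\le4\cdot2^{-d}T+N^{C}e^{Cd}\sqrt T\qquad\text{for all }d\ge d_0,$$

with $C$ depending only on $\rho_0$. Taking $d=d_0+\lfloor\log T/(4C)\rfloor$ proves (1). ∎
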